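# Approximate Local Minima without Dimension Dependence: A Harmonic Zeroth-Order Optimizer for Smoothed Bounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order optimizers fine-tune large models with far fewer forward passes than parameters. HiZOO adds curvature information to such methods, but it keeps only the diagonal of the Hessian, and its guarantee is first-order and grows with the dimension. We show that forward passes can exploit the whole local landscape of the Gaussian-smoothed loss, and that their number need not depend on the dimension. We propose HaZOO, a **Ha**rmonic **Z**eroth-**O**rder **O**ptimizer. For every Borel loss with values in $[0,1]$ and every $r\ge1$, it uses $e^{O(r^2)}\epsilon^{-4}$ forward passes and shrinks the smoothing radius by at most 1%. With probability 0.9, it returns a point whose smoothed loss is within $\epsilon$ of the **minimum over the entire ball** of $r$ smoothing radii around it. Among methods that nearly preserve the radius and do not substantially raise the loss, the exponent 4 is optimal in high dimension, and exponential growth in $r^2$ is necessary. HaZOO runs an exhaustive search between forward passes, whose cost is independent of the dimension but exponential in $1/\epsilon$. A polynomial-time variant reaches a $\gamma$-approximate second-order stationary point of the smoothed loss, for the full Hessian, in $O(\gamma^{-5})$ forward passes.

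## 1 Introduction

Backpropagation accounts for much of the memory used to fine-tune a large language model. MeZO (Malladi et al., 2023) avoids it by comparing losses at randomly perturbed parameters. HiZOO (Zhao et al., 2025) spends a third forward pass on a Hessian estimate, in order to cope with uneven curvature and saddle points. It reports some of its largest gains on the F1 score, an objective that is not even continuous.

However, the available theory does not say how much second-order information forward passes can deliver. The convergence theorem for HiZOO assumes a smooth loss and controls only the gradient. Its bound contains the ratio of the trace of the perturbation covariance to its smallest entry, which is at least the number $d$ of parameters. Moreover, a diagonal Hessian misses a saddle as simple as $\theta_1\theta_2$. The full Hessian has $d^2$ entries, whereas a training run observes far fewer than $d$ numbers.

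In light of this, we ask how much of the landscape an optimizer can use when the number of forward passes may not depend on $d$. For the Gaussian-smoothed loss, it can use everything within a fixed number of smoothing radii. The reason is that **a suitable random low-dimensional slice of any bounded loss is almost a harmonic function**. Its values near the center can therefore be recovered from random evaluations on surrounding spheres, through the Poisson kernel. The linear term of that kernel is a gradient estimator of the MeZO type, and the quadratic term is a Hessian estimator of the HiZOO type. We use all its terms together.

Our contributions are as follows. The upper bounds assume only that the loss is Borel and takes values in $[0,1]$.

1. **Minimization over a ball.** One round of $4n^3$ forward passes matches, in expectation and up to $e^{O(r^2)}/n$, the global minimum of the smoothed loss over a ball of $r$ smoothing radii. It spends only an $O(r^2/n)$ fraction of the smoothing variance (Theorem 3.6).
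2. **Local minima at the optimal rate.** Repeating the round finds an approximate local minimum in $e^{O(r^2)}\epsilon^{-4}$ passes (Theorem 3.7). We prove lower bounds of order $\epsilon^{-4}$ and $e^{\Omega(r^2)}$ for the same task in high dimension (Theorem 4.1).
3. **A guarantee on the original landscape.** With a larger polynomial budget, the final loss matches that of an approximate local minimum of the *initial* smoothed loss, at a dimension-free distance from the initial point (Theorem 3.8).
4. **Saddle escape in polynomial time.** Keeping two terms of the kernel gives second-order stationarity of the smoothed loss in $O(\gamma^{-5})$ passes, without even a factor $\log d$ (Theorem 3.9).

These are worst-case bounds with large constants. We report no experiments.

## 2 Related Works

**Zeroth-order optimizers.** For smooth stochastic nonconvex losses, $O(d\epsilon^{-4})$ evaluations find an $\epsilon$-stationary point (Ghadimi & Lan, 2013; see also Nesterov & Spokoiny, 2017). Xia & Yuan (2026) show that this product is necessary. Their bound concerns stationarity of one fixed function, whereas we let the smoothing radius change slightly. Malladi et al. (2023) and Yue et al. (2023) replace $d$ by an effective rank or a Hessian trace, which is assumed to be small. We make no such assumption.

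**Zeroth-order optimizers with second-order guarantees.** Hessian estimators based on Stein's identity appear in Balasubramanian & Ghadimi (2022), Ye (2023) and HiZOO. Jin et al. (2018) and Lei et al. (2026) use Gaussian smoothing to reach second-order stationarity from evaluations of nonsmooth functions. The bounds in these works depend on $d$. Exact minimization over a ball was studied as an oracle for convex optimization by Carmon et al. (2020).

**Dimension-free use of function values.** Gopi et al. (2022) sample from Gibbs distributions of regularized convex Lipschitz losses with essentially dimension-free value queries. Closest in spirit is the work of De et al. (2019). They test whether a function of bounded surface area depends on few directions, and learn such a function up to a rotation, with a number of queries independent of $d$. Our loss may depend on every direction, and we must output actual parameters.

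**Borrowed ideas.** Random subspaces were used for optimization by Wang et al. (2016) and Li et al. (2018). Trading smoothing variance for a random displacement is the classical heat-semigroup martingale, which also underlies stochastic localization (Eldan, 2013). Optimizing an importance-weighted surrogate appears in Peshkin & Shelton (2002), and truncating the weights in Ionides (2008). Lemma A.1 uses the PAC-Bayesian method as in Catoni & Giulini (2017). Our lower bound uses an information inequality in the manner of Russo & Zou (2016). To our knowledge, the near-harmonicity of the slice and its use in optimization are new.

## 3 Methods

We first define the goal, then describe the optimizer and its estimator, and finally state the guarantees.

### 3.1 Preliminaries

**Assumption 3.1.** The minibatch loss $\mathcal L(\theta;\mathcal B)$, for $\theta\in\mathbb R^d$, is jointly Borel measurable and takes values in $[0,1]$.

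A forward pass evaluates $\mathcal L(\theta;\mathcal B)$ once. Throughout, $u\sim\mathcal N(0,I_d)$, and $C$ denotes universal constants that may change from line to line. We write

$$\mathcal L(\theta)=\mathbb E_{\mathcal B}\,\mathcal L(\theta;\mathcal B),\qquad \mathcal L_\mu(\theta)=\mathbb E_u\,\mathcal L(\theta+\mu u).$$

Thus $\mathcal L_\mu(\theta)$ is the expected true loss of the model $\theta+\mu u$. The assumption covers error rates, F1 losses and clipped cross-entropy after rescaling. It is preserved by any Borel reparametrization, including LoRA, prefix-tuning and a fixed preconditioner.

**Definition 3.2.** The pair $(\theta,\mu)$ is an *$(r,\epsilon)$-local minimum* if

$$\mathrm{gap}_r(\theta,\mu):=\mathcal L_\mu(\theta)-\min_{\|x\|\le r}\mathcal L_\mu(\theta+\mu x)\le\epsilon .$$

At such a point, no step of length at most $r\mu$ gains more than $\epsilon$, whatever derivatives are used to choose it.

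### 3.2 Harmonic Zeroth-Order Optimization

Fix the current pair $(\theta,\mu)$ and set

$$\varphi(x)=\mathcal L(\theta+\mu x),\qquad \Phi(x)=\mathbb E_u\,\varphi(x+u)=\mathcal L_\mu(\theta+\mu x).$$

Choose an integer $n\ge65\max\{1,r^2\}$ and put $s=r/\sqrt{n-1}$, so that $s\le1/8$ and $ns^2\le2r^2$. Let $\mathbb B_s$ be the closed ball of radius $s$ in $\mathbb R^n$, and let $\|\cdot\|_s$ be the supremum norm on $\mathbb B_s$.

Draw $U\in\mathbb R^{d\times n}$ with independent standard Gaussian entries. For $c\in\mathbb R^n$ with $\|c\|<1$, define the *slice*

$$g(c)=\mathbb E_u\,\varphi\Big(Uc+\sqrt{1-\|c\|^2}\,u\Big)=\mathcal L_{\mu\sqrt{1-\|c\|^2}}(\theta+\mu Uc).\tag{1}$$

A move by $c$ shifts the center and reduces the smoothing variance by the amount that the shift injects. The small ball $\mathbb B_s$ already competes with every direction in $\mathbb R^d$.

**Lemma 3.3.** For each $x\in\mathbb R^d$ with $\|x\|\le r$ there is a point $c(x)\in\mathbb B_s$, depending on $U$, such that $c(-x)=-c(x)$ and $|\mathbb E_U\,g(c(x))-\Phi(x)|\le s^2$.

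Trying the points of $\mathbb B_s$ one at a time would take exponentially many forward passes in $n$. Algorithm 1 instead estimates $g$ on all of $\mathbb B_s$ from a single sample.

> **Algorithm 1: HaZOO**
>
> **Require:** $\theta_0$, $\mu_0>0$, radius $r\ge1$, slice dimension $n$, number of rounds $T$.
>
> Set $N=n^3$, $\rho_1=1/2$ and $\rho_2=1/\sqrt2$. Fix an $(s/n)$-net $\mathcal C\subset\mathbb B_s$ with $0\in\mathcal C$ and $|\mathcal C|\le(3n)^n$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. Draw a fresh matrix $U$.
> 2. For $a\in\{1,2\}$ and $i\le N$, draw $z_{ai}$ uniformly from $S^{n-1}$, a Gaussian vector $u_{ai}$ and a minibatch $\mathcal B_{ai}$. Evaluate
> $$\ell_{ai}=\mathcal L\Big(\theta_t+\mu_t\rho_aUz_{ai}+\mu_t\sqrt{1-\rho_a^2}\,u_{ai};\ \mathcal B_{ai}\Big).$$
> 3. Let $\hat c$ minimize the estimator $\hat h$ of Eq. (3) over $\mathcal C$.
> 4. Set $\theta'=\theta_t+\mu_tU\hat c$ and $\mu'=\mu_t\sqrt{1-\|\hat c\|^2}$.
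> 5. Average $N$ independent copies of $\mathcal L(\theta'+\mu'u;\mathcal B)-\mathcal L(\theta_t+\mu_tu;\mathcal B)$. If the average is at most $-1/n$, set $(\theta_{t+1},\mu_{t+1})=(\theta',\mu')$. Otherwise keep $(\theta_t,\mu_t)$.
>
> **Return** $(\theta_\tau,\mu_\tau)$, with $\tau$ uniform on $\{0,\dots,T-1\}$.

### 3.3 Landscape Estimator

Let $z$ be uniform on $S^{n-1}$. The Poisson kernel

$$K(p,z)=\frac{1-\|p\|^2}{\|z-p\|^n}=1+n\langle p,z\rangle+\frac{n+2}{2}\,p^\top(nzz^\top-I)\,p+\cdots$$

satisfies $\mathbb E_z[K(p,z)Y(z)]=Y(p)$ for every harmonic polynomial $Y$ and every $\|p\|<1$. The matrix $nzz^\top-I$ is the spherical form of the factor $uu^\top-I$ in the identity behind HiZOO.

We extend $g$ harmonically from two spheres, and combine the extensions with weights $\omega_1=2$ and $\omega_2=-1$:

$$h(c)=\sum_{a=1}^2\omega_a\,\mathbb E_z\big[K(c/\rho_a,z)\,g(\rho_az)\big].\tag{2}$$

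This Richardson combination cancels the leading departure of $g$ from harmonicity. Its empirical version, with truncated weights, is

$$\hat h(c)=\sum_{a=1}^2\frac{\omega_a}{N}\sum_{i=1}^N\ell_{ai}\,\min\big\{K(c/\rho_a,z_{ai}),\sqrt n\big\}.\tag{3}$$

**Lemma 3.4 (The slice is almost harmonic).** For $r\ge1$, we have $\mathbb E\|g-h\|_s\le e^{Cr^2}/n$.

**Lemma 3.5 (Uniform estimation).** For $r\ge1$, we have $\mathbb E\|\hat h-h\|_s\le e^{Cr^2}/n$. Moreover, $|h(c)-h(c')|\le e^{Cr^2}\|c-c'\|/s$ on $\mathbb B_s$.

### 3.4 Convergence Analysis

The following results hold under Assumption 3.1, in every dimension $d$. Detailed proofs are in Appendices A and B.

**Theorem 3.6 (One round).** Let $r\ge1$ and $n\ge65r^2$. A round of HaZOO uses $4n^3$ forward passes, keeps $\mu_{t+1}^2\ge(1-2r^2/n)\mu_t^2$, and satisfies

$$\mathbb E\big[\mathcal L_{\mu_{t+1}}(\theta_{t+1})\mid\theta_t,\mu_t\big]\le\min_{\|x\|\le r}\mathcal L_{\mu_t}(\theta_t+\mu_tx)+\frac{\Lambda_r}{n},\qquad\Lambda_r=e^{Cr^2}.$$

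The round raises the smoothed loss with probability at most $2e^{-n/2}$.

We fix the constant so that also $\Lambda_r\ge200r^2$.

**Theorem 3.7 (Local minima).** Let $r\ge1$, $0<\epsilon<1$, $T=\lceil40/\epsilon\rceil$ and $n\ge\Lambda_rT$. With probability at least 0.94, the output $(\theta,\mu)$ of HaZOO is an $(r,\epsilon)$-local minimum with

$$0.99\mu_0\le\mu\le\mu_0,\qquad\mathcal L_\mu(\theta)\le\mathcal L_{\mu_0}(\theta_0).$$

For $n=\lceil\Lambda_rT\rceil$, the run uses at most $e^{Cr^2}\epsilon^{-4}$ forward passes.

The output is built from Gaussian vectors, so its distance from $\theta_0$ can grow like $\sqrt d$. The next theorem shows that, with a larger slice, its loss still reflects the original landscape near $\theta_0$.

**Theorem 3.8 (The original landscape).** In Theorem 3.7, take $n=\lceil e^{Cr^2}\epsilon^{-6}\rceil$ with $C$ large enough. With probability at least 0.9, there is a point $\theta^\star$ such that $(\theta^\star,\mu_0)$ is a $(0.99r,3\epsilon)$-local minimum and

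$$\|\theta^\star-\theta_0\|\le Cr^2\epsilon^{-1}\sqrt{\log(e/\epsilon)}\;\mu_0,\qquad|\mathcal L_\mu(\theta)-\mathcal L_{\mu_0}(\theta^\star)|\le\epsilon .$$

This run uses $e^{O(r^2)}\epsilon^{-19}$ passes, an exponent we have not optimized, and it does not compute $\theta^\star$. The theorem yields global guarantees on benign landscapes. If every $(0.99r,3\epsilon)$-local minimum of $\mathcal L_{\mu_0}$ in that ball has value at most $v$, then with probability 0.9 the output satisfies $\mathcal L_\mu(\theta)\le v+\epsilon$.

Finally, the variant HaZOO-2 of Appendix B keeps only the linear and quadratic terms of the kernel.

**Theorem 3.9 (Second-order stationarity).** Let $0<\gamma<1$. HaZOO-2 uses $O(\gamma^{-5})$ forward passes and $d\cdot\mathrm{poly}(1/\gamma)$ further operations. Its output satisfies $0.99\mu_0\le\mu\le\mu_0$ and $\mathbb E\,\mathcal L_\mu(\theta)\le\mathcal L_{\mu_0}(\theta_0)+0.01$. With probability at least 0.9,

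$$\mu\|\nabla\mathcal L_\mu(\theta)\|\le\gamma,\qquad\mu^2\nabla^2\mathcal L_\mu(\theta)\succeq-\gamma I_d .$$

### 3.5 Illustration on Test Functions

Two examples show what minimization over a ball adds to stationarity. Let $\theta_0=0$ and $\mu_0=1$, and let $w_1,\dots,w_4$ be unknown orthonormal vectors.

- **A degenerate saddle.** Let $\mathcal L(\theta)=\frac12-\frac12\prod_{i=1}^4\operatorname{sign}\langle w_i,\theta\rangle$. The first three derivatives of $\mathcal L_1$ vanish at $0$, where its value is $0.5$. At $w_1+\dots+w_4$ its value is below $0.4$.
- **A local minimum behind a barrier.** Let $\mathcal L$ equal $\frac12$, $1$ or $0$ according as $|\langle w_1,\theta\rangle|$ lies in $[0,2]$, $(2,4]$ or $(4,\infty)$. The origin is an exact local minimum of $\mathcal L_1$ with value above $0.5$, while $\mathcal L_1(7w_1)<0.002$.

By Theorem 3.6, with $r=2$ and $r=7$ respectively, one round reaches the lower value in expectation up to $O(1/n)$, whatever the dimension.

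## 4 Cost and Optimality

### 4.1 Lower Bounds

Normalize $\theta_0=0$ and $\mu_0=1$. We say that an algorithm *solves the $(r,\epsilon)$-problem* in dimension $d$ if, for every loss satisfying Assumption 3.1, it returns with probability at least $2/3$ an $(r,\epsilon)$-local minimum with

$$1/2\le\mu\le1,\qquad\mathcal L_\mu(\theta)\le\mathcal L_1(0)+0.1 .$$

These requirements are weaker than the conclusion of Theorem 3.7. The algorithm may be randomized and adaptive, may query anywhere, and may reuse minibatches.

**Theorem 4.1.** There are universal constants $c,C>0$ with the following property. Suppose that an algorithm solves the $(r,\epsilon)$-problem in dimension $d$ with at most $M$ forward passes.

(a) If $r\ge1$, $\epsilon\le c$ and $d\ge C\epsilon^{-4}$, then $M\ge c\,\epsilon^{-4}$.

(b) If $r\ge80$, $\epsilon\le0.1$ and $d\ge Cr^4$, then $M\ge\frac12e^{r^2/256}$.

The proof is in Appendix C. For every fixed $r\ge1$, the high-dimensional complexity of the problem is therefore $\Theta(\epsilon^{-4})$, with no logarithmic gap.

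### 4.2 Memory Usage and Time Efficiency

**Memory usage.** Under MeZO's convention that Gaussian vectors are regenerated from seeds, every perturbation can be applied and undone in place. Besides the parameters, HaZOO then stores $O(n^4)$ scalars and seeds, independently of $d$.

**Time efficiency.** Forming a perturbation costs $O(nd)$ operations. The passes in step 2 can run in parallel, as can those in step 5. Step 3 takes time $e^{O(n\log n)}$, but it involves no forward pass and no $d$-dimensional vector. HaZOO-2 replaces it by at most one $n\times n$ eigenvector computation.

## 5 Conclusion

A random slice of any bounded loss is almost harmonic once the smoothing radius is adjusted along it. This lets forward passes minimize the smoothed loss over a whole ball, and find approximate local minima at the optimal rate in $\epsilon$, with a number of evaluations independent of the dimension. The exact joint dependence on $r$ and $\epsilon$ remains open, as does the optimality of the exponent 5 in Theorem 3.9.

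## A Detailed Convergence Analysis

We use the following standard facts.

**(F1) Hermite expansion** (O'Donnell, 2014, Ch. 11). A function $\varphi$ that is square-integrable for the Gaussian measure has an orthogonal expansion $\sum_k\varphi_k$. Each $\varphi_k$ is a polynomial whose monomials have degrees $k,k-2,\dots$. For $0\le\rho\le1$,

$$\mathbb E_u\,\varphi\big(\rho y+\sqrt{1-\rho^2}\,u\big)=\sum_k\rho^k\varphi_k(y)\quad\text{in }L^2.$$

If $y,y'$ are jointly Gaussian standard vectors with cross-covariance $tI$, then $\mathbb E\,\varphi_k(y)\varphi_k(y')=t^k\|\varphi_k\|_2^2$.

**(F2) Spherical harmonics** (Atkinson & Han, 2012, Ch. 2). The homogeneous harmonic polynomials of degree $l$ on $\mathbb R^n$ form a space of dimension $D_l\le\binom{n+l-1}{l}$. On the sphere they satisfy $\|Y\|_\infty\le\sqrt{D_l}\,\|Y\|_2$. The orthogonal projection onto this space has kernel $D_lQ_l(\langle z,z'\rangle)$, where $Q_0=1$ and

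$$tQ_l(t)=\frac{l+n-2}{2l+n-2}\,Q_{l+1}(t)+\frac{l}{2l+n-2}\,Q_{l-1}(t).$$

For independent uniform $z,z'$, we have $\mathbb E\,(Q_lQ_{l'})(\langle z,z'\rangle)=\mathbf 1_{l=l'}/D_l$. Every homogeneous polynomial of degree $k$ is uniquely a sum $\sum_{l+2j=k}\|c\|^{2j}Y_l(c)$, with $Y_l$ harmonic and homogeneous of degree $l$.

**(F3) Concentration** (Boucheron et al., 2013). If $\psi$ is $L$-Lipschitz, then $\operatorname{Var}\psi(u)\le L^2$ and $\mathbb E\,e^{\lambda(\psi(u)-\mathbb E\psi)}\le e^{\lambda^2L^2/2}$. If $\Pr(u\in A)\ge1/2$, then $\Pr(\operatorname{dist}(u,A)>t)\le e^{-t^2/2}$. For $z$ uniform on $S^{n-1}$, $\mathbb E\,e^{\langle p,z\rangle}\le e^{\|p\|^2/(2n)}$.

**(F4) Bernstein's maximal inequality** (van der Vaart, 1998, Lemma 19.33). Consider $m$ functions with $\mathbb Ef^2\le\sigma^2$ and $|f|\le b$. Over $N$ independent samples, the expected largest deviation of an empirical mean is at most

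$$C\Big(\sigma\sqrt{\log(2m)/N}+b\log(2m)/N\Big).$$

**(F5) Donsker–Varadhan inequality.** $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.

**(F6) Brascamp–Lieb inequality** (Brascamp & Lieb, 1976). If $w$ has a log-concave density with respect to $\mathcal N(0,I_d/d)$, then $\operatorname{Var}\langle w,x\rangle\le\|x\|^2/d$.

### A.1 Proofs of Theorems 3.6 and 3.7

*Proof of Theorem 3.6.* The number of passes and the bound on $\mu_{t+1}$ follow from the algorithm. Put $\mathcal E=\|g-h\|_s+\|\hat h-h\|_s$. The net has mesh $s/n$, so Lemma 3.5 gives $\min_{\mathcal C}h\le\min_{\mathbb B_s}h+e^{Cr^2}/n$. Since $\hat c$ minimizes $\hat h$ on $\mathcal C$,

$$g(\hat c)\le\min_{\mathbb B_s}g+2\mathcal E+e^{Cr^2}/n .$$

Apply Lemma 3.3 to a minimizer of $\Phi$ on the ball of radius $r$, and bound $\mathbb E\,\mathcal E$ by Lemmas 3.4 and 3.5. This gives

$$\mathbb E\,g(\hat c)\le\min_{\|x\|\le r}\Phi(x)+e^{Cr^2}/n .$$

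The average in step 5 has mean $g(\hat c)-g(0)$. By Hoeffding's inequality, it is within $1/n$ of this mean except with probability $2e^{-n/2}$. When it is, acceptance implies $g(\hat c)\le g(0)$, and rejection implies $g(0)\le g(\hat c)+2/n$. In both cases the new smoothed loss is at most $\min\{g(0),\,g(\hat c)+2/n\}$. The exceptional event adds at most $2e^{-n/2}\le2/n$ to the expectation. ∎

*Proof of Theorem 3.7.* Let $V_t=\mathcal L_{\mu_t}(\theta_t)\in[0,1]$. Theorem 3.6 gives

$$\mathbb E\,\mathrm{gap}_r(\theta_t,\mu_t)\le\mathbb EV_t-\mathbb EV_{t+1}+\Lambda_r/n .$$

Averaging over $t$ yields $\mathbb E\,\mathrm{gap}_r(\theta_\tau,\mu_\tau)\le2/T\le\epsilon/20$. The gap is nonnegative, so it exceeds $\epsilon$ with probability at most 0.05.

Some round raises $V_t$ with probability at most $2Te^{-n/2}\le0.01$. Finally, $\mu_\tau^2\ge(1-2Tr^2/n)\mu_0^2\ge0.99\mu_0^2$, and the number of passes is $4n^3T$. ∎

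### A.2 Proofs of the Lemmas

*Proof of Lemma 3.3.* Set $c(0)=0$. For $x\ne0$, let $e=x/\|x\|$ and $\zeta=U^\top e\sim\mathcal N(0,I_n)$. By (F3), $\operatorname{Var}\|\zeta\|\le1$, and hence $\mathbb E\|\zeta\|\ge\sqrt{n-1}$. Define

$$\lambda=\frac{\|x\|}{\mathbb E\|\zeta\|}\le s,\qquad c(x)=\lambda\frac{\zeta}{\|\zeta\|}.$$

This choice is odd in $x$. The component of $Uc(x)$ along $e$ is $\lambda\|\zeta\|$. Because $(I-ee^\top)U$ is independent of $\zeta$, the orthogonal component is $\mathcal N(0,\lambda^2(I-ee^\top))$ and independent of $\zeta$. Adding $\sqrt{1-\lambda^2}\,u$ makes that component exactly standard Gaussian.

Let $\xi\sim\mathcal N(0,1)$ and $u_\perp\sim\mathcal N(0,I-ee^\top)$ be independent, and put

$$\psi(t)=\mathbb E\,\varphi\big((t+\sqrt{1-\lambda^2}\,\xi)e+u_\perp\big).$$

Then

$$\mathbb E\,g(c(x))=\mathbb E\,\psi(\lambda\|\zeta\|),\qquad\Phi(x)=\mathbb E\,\psi(\|x\|+\lambda\xi).$$

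Both arguments have mean $\|x\|$ and variance at most $\lambda^2$. Differentiating the Gaussian density and using $|\varphi-\frac12|\le\frac12$ gives $|\psi''|\le\mathbb E|\xi^2-1|/(2(1-\lambda^2))\le1$. By Taylor's theorem, both expectations are within $\lambda^2/2$ of $\psi(\|x\|)$. ∎

*Proof of Lemma 3.4.* Steps 1–3 hold for every $r>0$.

**Step 1: polynomial components.** Expand $\varphi$ as in (F1), so that $\|\varphi_k\|_2\le1$. The function $P_k(c)=\|c\|^k\varphi_k(Uc/\|c\|)$ is a homogeneous polynomial of degree $k$ in $c$. By (F2), write

$$P_k(c)=\sum_{l+2j=k}\|c\|^{2j}\,Y_{l,j}(c),$$

where $Y_{l,j}$ is harmonic and homogeneous of degree $l$.

**Step 2: terms with $j\ge2$ are small.** For unit vectors $z,z'$, the vectors $Uz$ and $Uz'$ have cross-covariance $\langle z,z'\rangle I$. Hence

$$\mathbb E_U\,P_k(z)P_k(z')=\|\varphi_k\|_2^2\,\langle z,z'\rangle^k .$$

Write $t^k=\sum_lb_{k,l}Q_l(t)$. For $k=l+2j$, the projection formula in (F2) gives

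$$\mathbb E_U\|Y_{l,j}\|_2^2=\|\varphi_k\|_2^2\,D_l\,\mathbb E_{z,z'}\big[\langle z,z'\rangle^kQ_l(\langle z,z'\rangle)\big]=\|\varphi_k\|_2^2\,b_{k,l}.$$

The two coefficients of the recurrence in (F2) are nonnegative and sum to one. So $b_{k,l}$ is the probability that a walk on the nonnegative integers, started at $0$, is at $l$ after $k$ steps. Given the past, each of these steps goes down with probability at most $k/n$.

Ending at $l=k-2j$ requires exactly $j$ downward steps. Thus $b_{k,l}\le1$ always, and a union bound over pairs of steps gives $b_{k,l}\le k^4/n^2$ when $j\ge2$. With the supremum bound in (F2), we obtain

$$\mathbb E\|Y_{l,j}\|_s\le s^l\sqrt{D_l}\ \ \text{for all }j,\qquad\mathbb E\|Y_{l,j}\|_s\le s^l\sqrt{D_l}\,\frac{(l+2j)^2}{n}\ \ \text{for }j\ge2.\tag{4}$$

**Step 3: summation.** Put $m_l=(2s)^l\sqrt{D_l}$. By Cauchy–Schwarz and $\sum_lD_lt^l\le(1-t)^{-n}$,

$$\sum_lm_l\le\Big(\sum_l2^{-l}\Big)^{1/2}\Big(\sum_lD_l(8s^2)^l\Big)^{1/2}\le\sqrt2\,(1-8s^2)^{-n/2}\le\sqrt2\,e^{16r^2}.\tag{5}$$

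Let $\beta_j=\sum_a\omega_a\rho_a^{2j}=2\cdot4^{-j}-2^{-j}$. Then $\beta_0=1$, $\beta_1=0$ and $|\beta_j|\le2^{-j}$. Define

$$G_l(c)=\sum_{j\ge0}\|c\|^{2j}Y_{l,j}(c),\qquad H_l(c)=\sum_{j\ge0}\beta_jY_{l,j}(c).$$

By (4) and (5), the double series $\sum_lG_l$ and $\sum_lH_l$ almost surely converge absolutely and uniformly on $\mathbb B_s$.

We claim that their sums are $g$ and $h$. For fixed $c$, (F1) gives $g(c)=\sum_kP_k(c)$ in $L^2$ over $U$. It also gives $g(\rho_az)=\sum_kP_k(\rho_az)$ in $L^2$ over $(U,z)$. The kernel $K(c/\rho_a,\cdot)$ is bounded, so we may integrate this series term by term, using

$$\mathbb E_z\big[K(c/\rho_a,z)\,Y_{l,j}(\rho_az)\big]=Y_{l,j}(c).$$

This proves both identities almost surely for each fixed $c$. All the functions involved are continuous, so the identities hold almost surely on all of $\mathbb B_s$.

We now apply (4), together with $\sum_{j\ge1}s^{2j}\le2s^2$ and $\sum_{j\ge2}2^{-j}(l+2j)^2\le C2^l$. The result is

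$$\mathbb E\|G_l-H_l\|_s\le Cm_l\Big(s^2+\frac1n\Big),\qquad\mathbb E\|G_l\|_s\le2m_l,\qquad\mathbb E\|G_0-g(0)\|_s\le2s^2.\tag{6}$$

For $r\ge1$, summing the first bound over $l$ and using (5) proves the lemma. ∎

*Proof of Lemma 3.5.* Condition on $U$ and treat each $a$ separately. Write $p=c/\rho_a$, so that $\|p\|\le2s\le1/4$, and let $K_c=K(p,\cdot)$.

Since $\|z-p\|^2\ge1-2\langle p,z\rangle$, we have $K_c(z)\le e^{2n|\langle p,z\rangle|}$. By (F3), $\mathbb EK_c^4\le2e^{32n\|p\|^2}\le e^{Cr^2}$. For a unit vector $e$,

$$\big|\langle\nabla_p\log K,e\rangle\big|=\left|\frac{n\langle z-p,e\rangle}{\|z-p\|^2}-\frac{2\langle p,e\rangle}{1-\|p\|^2}\right|\le C\big(1+n|\langle z,e\rangle|+ns\big).$$

The right side is at most $Cn$, and its $L^4$ norm is at most $Cr\sqrt n$. Let $k_c=\min\{K_c,\sqrt n\}$. Integrating along the segment from $c$ to $c'$, with Hölder's inequality for the $L^2$ bound, gives

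$$\|k_c-k_{c'}\|_2\le\|K_c-K_{c'}\|_2\le e^{Cr^2}\frac{\|c-c'\|}{s},\qquad\|k_c-k_{c'}\|_\infty\le Crn\,\frac{\|c-c'\|}{s}.\tag{7}$$

As $0\le g\le1$, the first bound proves the Lipschitz claim for $h$.

We have $\mathbb E[\ell_{ai}\mid U,z_{ai}]=g(\rho_az_{ai})$. The bias caused by truncation is therefore at most

$$\mathbb E(K_c-\sqrt n)_+\le\mathbb EK_c^3/n\le e^{Cr^2}/n,$$

uniformly in $c$.

It remains to bound the fluctuation. Take nets $\mathcal C_j$ of $\mathbb B_s$ with mesh $s2^{-j}$, where $\mathcal C_0=\{0\}$ and $|\mathcal C_j|\le(3\cdot2^j)^n$. Link each point of $\mathcal C_j$ to a nearest point of $\mathcal C_{j-1}$. Apply (F4) and (7) to the increments $\ell\,(k_c-k_{c'})$ along the links at each level. Since $k_0=1$ and $k_c$ is continuous in $c$, the expected supremum of the fluctuation is at most

$$\frac1{\sqrt N}+C\sum_{j\ge1}2^{-j}\left(e^{Cr^2}\sqrt{\frac{nj}{N}}+\frac{rn\cdot nj}{N}\right)\le\frac{e^{Cr^2}}{n},$$

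because $N=n^3$. ∎

### A.3 Proof of Theorem 3.8

Normalize $\theta_0=0$ and $\mu_0=1$. We first show that a small Gaussian displacement, paid for by reducing the variance, preserves the landscape on a whole ball.

**Lemma A.1.** Let $0<\sigma\le1/2$ and $R\ge1$. With probability at least $1/2$ over $Z\sim\mathcal N(0,I_d)$,

$$\sup_{\|x\|\le R}\big|\mathcal L_{\sqrt{1-\sigma^2}}(x+\sigma Z)-\mathcal L_1(x)\big|\le3\sigma R .$$

*Proof.* Let $\psi=\mathcal L_{\sqrt{1/2-\sigma^2}}$. It is 1-Lipschitz, because $\|\nabla\mathcal L_\mu\|\le1/(2\mu)$. For each $y$, the variable $\Delta(y,Z)=\psi(y+\sigma Z)-\mathcal L_{1/\sqrt2}(y)$ is centered and $\sigma$-Lipschitz in $Z$.

Take $\lambda=R/\sigma$. By (F3) and Markov's inequality, with probability at least $1/2$,

$$\mathbb E_{y\sim\mathcal N(0,I/2)}\,e^{\lambda|\Delta(y,Z)|}\le4e^{R^2/2}.$$

The difference to be bounded equals $\mathbb E_{y\sim\mathcal N(x,I/2)}\Delta(y,Z)$. The divergence of $\mathcal N(x,I/2)$ from $\mathcal N(0,I/2)$ is $\|x\|^2$. On the event above, (F5) bounds the absolute difference by $(R^2+R^2/2+\log4)/\lambda\le3\sigma R$ for all $\|x\|\le R$ at once. ∎

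*Proof of Theorem 3.8.* Concatenate the matrices of all rounds into one Gaussian matrix $W\in\mathbb R^{d\times nT}$. Let $c_t$ be the step accepted in round $t$, with $c_t=0$ if the step is rejected or $t\ge\tau$. Put $\alpha=(\mu_tc_t)_{t<T}$. Then

$$\theta=W\alpha,\qquad\mu^2=1-\|\alpha\|^2,\qquad\|\alpha\|\le s\sqrt T\le0.1 .$$

The vector $\alpha$ is determined by $(c_t)\in\mathcal C^T$, so it lies in a fixed set of at most $m=(3n)^{nT}$ vectors. Let

$$R_0=s\sqrt T\sqrt{2\log(100m)}\le CrT\sqrt{\log n}.$$

For each nonzero $\alpha$ in this fixed set, let $A_\alpha$ be the closed set of all $Z$ that satisfy Lemma A.1 with $\sigma=\|\alpha\|$ and $R=R_0+r$. The vector $W\alpha/\|\alpha\|$ is standard Gaussian. By (F3) and a union bound, with probability at least 0.99, every such vector is within $\sqrt{2\log(100m)}$ of its set $A_\alpha$.

On this event, the output can be written as $\theta=\theta^\star+\|\alpha\|Z$, with $Z\in A_\alpha$ and $\|\theta^\star\|\le R_0$. If $\alpha=0$, take $\theta^\star=0$. In either case,

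$$\sup_{\|y\|\le r}\big|\mathcal L_\mu(\theta+y)-\mathcal L_1(\theta^\star+y)\big|\le3s\sqrt T\,(R_0+r)\le Cr^2T^{3/2}\sqrt{\frac{\log n}{n}}\le\epsilon .$$

The last inequality uses $\log n\le Cn^{1/6}$ and the choice of $n$.

Intersect this event with that of Theorem 3.7. For $\|y\|\le0.99r\le r\mu$, we then have

$$\mathcal L_1(\theta^\star)\le\mathcal L_\mu(\theta)+\epsilon\le\mathcal L_\mu(\theta+y)+2\epsilon\le\mathcal L_1(\theta^\star+y)+3\epsilon .$$

Substituting $T$ and $n$ into $R_0$ gives the stated distance. ∎

## B The Variant HaZOO-2

HaZOO-2 performs steps 1 and 2 of Algorithm 1 and forms

$$\hat b=\sum_{a,i}\frac{\omega_an}{\rho_aN}\,\ell_{ai}z_{ai},\qquad\hat A=\sum_{a,i}\frac{\omega_a(n+2)}{2\rho_a^2N}\,\ell_{ai}\big(nz_{ai}z_{ai}^\top-I\big).$$

A fair coin then selects one of two moves. In both, $s=r/\sqrt{n-1}$.

- **Gradient move.** Set $r=1/n$, and let $\hat c$ minimize $\langle\hat b,c\rangle$ on $\mathbb B_s$.
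- **Curvature move.** Set $r=1/\sqrt n$. Let $\hat c$ be a minimizer of $c^\top\hat Ac$ on $\mathbb B_s$, multiplied by a uniformly random sign.

The update in step 4 is always accepted. The output is again a uniformly random iterate.

*Proof of Theorem 3.9.* We have $D_1Q_1(t)=nt$ and $D_2Q_2(t)=\frac{n+2}{2}(nt^2-1)$. Integrating term by term as in Lemma 3.4 shows that, given $U$, the means of $\langle\hat b,c\rangle$ and $c^\top\hat Ac$ are $H_1(c)$ and $H_2(c)$.

Given $U$, a variance calculation gives $\mathbb E\|\hat b-\mathbb E\hat b\|\le Cn/\sqrt N$. For a unit vector $e$, the variable $\ell\,(n\langle z,e\rangle^2-1)$ has second moment at most 3 and absolute value at most $n$. Applying (F4) on a $1/4$-net of the sphere, of size at most $9^n$, gives

$$\mathbb E\|\hat A-\mathbb E\hat A\|_{\rm op}\le Cn\big(\sqrt{n/N}+n^2/N\big)\le C .$$

The two expected sampling errors on $\mathbb B_s$ are therefore at most $Cr/n$ and $Cr^2/n$.

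Since $m_l$ is proportional to $r^l$, Eq. (5) at $r=1$ gives $\sum_{l\ge p}m_l\le Cr^p$ for $r\le1$. Let $g_{\rm ev}(c)=\frac12(g(c)+g(-c))=\sum_{l\text{ even}}G_l(c)$. By (6),

$$\mathbb E\big\|g-g(0)-\langle\hat b,c\rangle\big\|_s\le C\Big(\frac rn+r^2\Big),\qquad\mathbb E\big\|g_{\rm ev}-g(0)-c^\top\hat Ac\big\|_s\le C\Big(\frac{r^2}{n}+r^4\Big).$$

At the radii of the respective moves, both bounds are $C/n^2$.

Differentiating the Gaussian density shows that the directional derivatives of $\Phi$ of order $k$ are bounded by $\sqrt{k!}$. Let $\lambda_-=\max\{0,-\lambda_{\min}(\nabla^2\Phi(0))\}$. By Lemma 3.3 and Taylor's theorem, the expected loss after a gradient move is at most

$$\min_{\|x\|\le1/n}\Phi(x)+\frac C{n^2}\le\Phi(0)-\frac{\|\nabla\Phi(0)\|}{n}+\frac{C}{n^2}.$$

After a curvature move, the expected loss is $\mathbb E\,g_{\rm ev}(\hat c)$. Because $c(-x)=-c(x)$, it is at most

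$$\min_{\|x\|\le1/\sqrt n}\frac{\Phi(x)+\Phi(-x)}{2}+\frac C{n^2}\le\Phi(0)-\frac{\lambda_-}{2n}+\frac{C}{n^2}.$$

So there is a universal $C_1$ for which each round changes the loss, in expectation, by at most

$$-\frac{\|\nabla\Phi(0)\|+\lambda_-}{4n}+\frac{C_1}{n^2}.$$

Take $C_2=\max\{200,100C_1\}$, $n=\lceil(80C_2+40C_1)/\gamma\rceil$ and $T=\lfloor n^2/C_2\rfloor$. The total expected increase is at most $TC_1/n^2\le0.01$. The fraction of variance spent is at most $2T/n^2\le0.01$. Summing over the rounds shows that, at the output,

$$\mathbb E\big[\|\nabla\Phi(0)\|+\lambda_-\big]\le\frac{4n}{T}+\frac{4C_1}{n}\le\frac{\gamma}{10}.$$

Markov's inequality gives the claim, since $\nabla\Phi(0)=\mu\nabla\mathcal L_\mu(\theta)$ and $\nabla^2\Phi(0)=\mu^2\nabla^2\mathcal L_\mu(\theta)$. The number of passes is $2n^3T=O(\gamma^{-5})$. ∎

## C Proof of the Lower Bounds

Let $d\ge100$ and $\Omega=\{x:\|x\|^2\le d+10\sqrt d\}$. By Chebyshev's inequality, $\Pr(u\in\Omega)\ge0.98$. Both hard losses equal 1 outside $\Omega$ and have $\mathcal L_1(0)\le0.56$.

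Write $X=\theta+\mu u$. A successful output has $\Pr(X\notin\Omega)\le\mathcal L_\mu(\theta)\le2/3$. Hence

$$\Pr(X\in\Omega)\ge1/3,\qquad\|\theta\|\le2\sqrt d .\tag{8}$$

For the second inequality, note that a center at distance more than 1 from $\Omega$ would give $\Pr(X\in\Omega)<0.16$.

We also need a boundary estimate. For a unit vector $e$, $t>0$ and $\mu\in[1/2,1]$,

$$\Pr(X\in\Omega,\ X+te\notin\Omega)\le\frac{Ct\,(|\langle\theta,e\rangle|+1+t)}{\sqrt d}.\tag{9}$$

Indeed, given $\langle X,e\rangle=y$, the event confines $\|X-ye\|^2$ to an interval of length at most $2t|y|+t^2$. This variable has an independent summand $\mu^2\chi^2_{d-2}$, so its density is at most $C/\sqrt d$.

### C.1 Proof of Theorem 4.1(a)

**The instance.** It suffices to treat $r=1$. Let $\kappa=640\epsilon\le1/6$, $q(t)=1/(1+e^{-t})$ and $w\sim\mathcal N(0,I_d/d)$. Partition $\Omega$ into finitely many Borel cells of diameter at most $\epsilon$, and fix a point $\bar x$ in each. A minibatch assigns to every cell an independent Bernoulli loss with mean $1-q(\kappa\langle w,\bar x\rangle)$.

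With probability at least $5/6$, we have $1/2\le\|w\|\le2$. In that case $\mathcal L$ is uniformly within $\epsilon/2$ of

$$\tilde{\mathcal L}(x)=1-\mathbf 1_\Omega(x)\,q(\kappa\langle w,x\rangle),$$

and $\tilde{\mathcal L}_1(0)\le0.51$ by symmetry.

**Success requires correlation with $w$.** Suppose that $1/2\le\|w\|\le2$, that (8) holds, and that $|\langle w,\theta\rangle|\le1/\kappa$. Let $e=w/\|w\|$.

The event $\{X\in\Omega,\ |\langle u,e\rangle|\le2\}$ has probability at least $1/4$. On it, the shift by $\mu e$ increases the argument of $q$ by at least $\kappa/4$. The argument stays in $[-2,2]$, where $q'\ge0.1$. Since $q$ is increasing everywhere, (9) gives

$$\tilde{\mathcal L}_\mu(\theta)-\tilde{\mathcal L}_\mu(\theta+\mu e)\ge\frac{\kappa}{160}-\frac{C}{\kappa\sqrt d}\ge3\epsilon$$

for $d\ge C\epsilon^{-4}$. Thus $\mathrm{gap}_1(\theta,\mu)\ge2\epsilon$, and the output fails.

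Let $\theta'=\theta\,\mathbf 1\{\|\theta\|\le2\sqrt d\}$. A correct algorithm therefore has $|\langle w,\theta'\rangle|>1/\kappa$ with probability at least $2/3-1/6$, and so

$$\mathbb E\langle w,\theta'\rangle^2\ge\frac1{2\kappa^2}.\tag{10}$$

**Each pass reveals little.** A query outside $\Omega$ reveals nothing, and neither does a repeated pair of cell and minibatch. Every other answer multiplies the likelihood by $q(\pm\kappa\langle w,\bar x\rangle)$, which is log-concave in $w$. By (F6), the posterior variance of $\langle w,\bar x\rangle$ is always at most 2.

The divergence between Bernoulli laws with logits $a$ and $b$ is at most $(a-b)^2/8$. Comparing each answer with the Bernoulli law at the posterior mean logit shows that it carries at most $\kappa^2/4$ nats about $w$. By the chain rule, the mutual information satisfies $I(w;\theta')\le M\kappa^2/4$.

Under the product of the two marginals, $\langle w,\theta'\rangle$ is conditionally Gaussian with variance at most 4, so $\mathbb E\,e^{\langle w,\theta'\rangle^2/16}\le\sqrt2$. By (F5),

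$$\mathbb E\langle w,\theta'\rangle^2\le4M\kappa^2+16 .$$

Together with (10), this gives $M\ge c\epsilon^{-4}$ for small $\epsilon$. ∎

### C.2 Proof of Theorem 4.1(b)

Let $e$ be uniform on $S^{d-1}$. Inside $\Omega$, let the loss be deterministic, equal to $0$ on the cap $\{\langle e,x\rangle\ge r/8\}$ and to $1/2$ elsewhere.

Suppose that an output satisfies (8) and $|\langle e,\theta\rangle|\le r/16$, and shift $X$ by $r\mu e$. Discard the events $\{|\langle u,e\rangle|\ge r/16\}$ and $\{X\in\Omega,\ X+r\mu e\notin\Omega\}$. By (9), their total probability is at most 0.04 when $r\ge80$ and $d\ge Cr^4$. Outside them, the loss drops from $1/2$ to $0$ if $X\in\Omega$, and it cannot increase if $X\notin\Omega$. Hence

$$\mathrm{gap}_r(\theta,\mu)\ge\tfrac12\big(\tfrac13-0.04\big)-0.04>0.1,$$

and the output fails.

Now run the algorithm on the loss with no cap, so that its queries and output are independent of $e$. By (F3), each query in $\Omega$ lies in the cap with probability at most $e^{-r^2/256}$. By Chebyshev's inequality, an output with $\|\theta\|\le2\sqrt d$ has $|\langle e,\theta\rangle|>r/16$ with probability at most $1024/r^2\le1/6$.

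The true run agrees with this one unless some query lies in the cap. Its success probability is therefore at most $Me^{-r^2/256}+1/6$. This is at least $2/3$ only if $M\ge\frac12e^{r^2/256}$. ∎
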